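# Best Principal Submatrix Selection from Data: Sample Complexity and Minimax Regret of the Maximum Entropy Sampling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications of the maximum entropy sampling problem (MESP), the covariance matrix is estimated from data. This paper determines how much data is needed to select $s$ out of $n$ Gaussian variables. With $s-1$ samples, every selection rule has unbounded worst-case loss. With $s$ samples, solving the sample problem loses only $O(\sqrt{s\log s\log(en/s)})$ in log-determinant, for every covariance matrix. Our main result is the minimax loss for $N$ samples, with its constant:
$$(2+o(1))\sqrt{\log\binom ns\,\log\frac N{N-s}},$$
provided that $n/s\to\infty$, $\log(n/s)=o(N)$, and $N/s$ is bounded below by a constant greater than one. The unmodified sample covariance attains this value, so no shrinkage or regularization improves its worst case to first order. We extend the upper bounds to elliptical and log-concave distributions. For the latter, we obtain a polynomial-time algorithm with additive error $O(s)$ in Shannon entropy. Finally, we show that the A-optimal variant needs $\Theta(\epsilon^{-2}s\log(en/s))$ samples for accuracy $\epsilon$, compared with $\Theta(s+\epsilon^{-2}\log(en/s))$ for MESP.

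**Key words:** Maximum Entropy Sampling Problem; Sample Complexity; Minimax Regret; Log-Concave Distribution; A-Optimality.

## 1. Introduction

The maximum entropy sampling problem (MESP) asks which $s$ of $n$ random variables carry the most information (Shewry and Wynn 1987). A standard application is the choice of stations for a monitoring network. For Gaussian variables whose covariance matrix $C$ has rank at least $s$, the problem is
$$\text{(MESP)}\qquad z^*:=\max\{f(S):S\subseteq[n],\ |S|=s\},\qquad f(S):=\log\det C_{S,S}.\tag{1}$$

A network designer usually does not know $C$. The designer has a data matrix $Y\in\mathbb R^{N\times n}$ with independent $\mathcal N(0,C)$ rows, forms $\hat C:=Y^\top Y/N$, and solves the sample problem
$$\hat z:=\max\{\hat f(S):S\subseteq[n],\ |S|=s\},\qquad \hat f(S):=\log\det\hat C_{S,S}.\tag{2}$$
We ask how good the resulting set is for (1), and whether the data could be used better. The benchmark is the *minimax regret*
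$$\mathcal R(n,s,N):=\inf_{\hat S}\ \sup_{C\succeq0,\ \operatorname{rank}C\ge s}\mathbb E\big[z^*-f(\hat S)\big].\tag{3}$$

Four comments clarify this definition: (i) the rule $\hat S$ is any randomized map from $Y$ to sets of size $s$, with no limit on computation; (ii) nothing is assumed about the conditioning of $C$; (iii) a regret of $\epsilon s$ corresponds to a D-efficiency of $e^{-\epsilon}$; and (iv) an unknown mean is handled by centering, at the cost of one sample.

### 1.1. Relevant Literature

Three lines of work bear on this question.

**MESP with a Known Covariance Matrix:** MESP is NP-hard (Ko et al. 1995), even with additive error $cs$ for some $c>0$ (Çivril and Magdon-Ismail 2013). Nikolov (2015) achieved error $\log(s^s/s!)\le s$ in polynomial time. Li and Xie (2024) improved this to $s\log(s/n)+\log\binom ns$ and analyzed local search. Recent work gives stronger relaxations (Li 2024, Shen and Kılınç-Karzan 2026) and handles partition constraints (Bansal and Xu 2026, Sun and Vondrák 2026). These guarantees all refer to the matrix given as input.

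**MESP with an Estimated Covariance Matrix:** Our starting point is the stability analysis of Li and Xie (2024). For sub-Gaussian data, they bound $|\hat z-z^*|$ by a conditioning-dependent multiple of $s\sqrt{n/N}$. Their bound requires $N$ to be of order $n(2\kappa+1)^{2s-2}$, where $\kappa$ is a restricted condition number of $C$. They examine the selected set numerically, and they propose general distributions as a direction for research.

**Random Determinants:** A Wishart determinant is a product of independent chi-squared variables (Muirhead 1982). Eaton (1967) studied the ranking of independent populations by generalized variance, and Cai et al. (2015) studied the estimation of a single log-determinant. The closest upper bound is due to Magen and Zouzias (2008), who showed that a Gaussian projection to dimension $O(s/\epsilon+\epsilon^{-2}\log n)$ preserves all $s$-dimensional volumes within $(1\pm\epsilon)^s$. In our language, that many samples give regret $O(\epsilon s)$. We know of no earlier lower bound for (3).

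**Table 1.** Guarantees for MESP from data, with $\bar L:=s\log(en/s)$.

| Source | Data | Samples | Guarantee |
|---|---|---|---|
| Li and Xie (2024) | Sub-Gaussian | $N\gtrsim n(2\kappa+1)^{2s-2}$ | Value error $O(s\sqrt{n/N})$ |
| Magen and Zouzias (2008) | Gaussian | $N\gtrsim s/\epsilon+\epsilon^{-2}\log n$ | Regret $O(\epsilon s)$ |
| Theorem 2 | Gaussian | $N<s$ | Unbounded regret for every rule |
| Theorems 1 and 5 | Gaussian, elliptical | $N\ge s$ | Regret $O(\sqrt{\bar L\log 2s})$ |
| Theorems 3 and 4 | Gaussian | $N\ge2s$; $\liminf N/s>1$ | Optimal order; optimal constant |
| Theorem 6 | Log-concave | $N\ge6s$ | Regret $O(\bar L\sqrt{\log(2s)/N})$ |

### 1.2. Summary of Contributions

This paper develops the statistical theory of MESP. Its contributions are the following.

(i) The minimax regret is finite if and only if $N\ge s$. For fixed accuracy and polynomially many candidates, the sample complexity is exactly $s$ once $s$ is large.

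(ii) We determine the minimax regret up to universal constants for all $N\ge2s$ and $s\le n/2$. Our main result, Theorem 4, gives its exact asymptotic value. The lower bound hides a good subset by perturbing the whole spectrum of its covariance matrix. Independent variables cannot give this bound.

(iii) We prove upper bounds, free of condition numbers, for elliptical distributions, temporally correlated Gaussian data, and log-concave distributions.

(iv) We determine the sample complexity of the A-optimal MESP (A-MESP), which is larger than that of MESP.

*Organization:* Section 2 establishes the threshold at $N=s$. Section 3 proves minimax optimality. Section 4 treats general distributions, Section 5 treats A-MESP, and Section 6 concludes. Technical proofs are in Appendix A.

*Notation:* Throughout, $1\le s<n$, $L:=\log\binom ns$, and $\bar L:=s\log(en/s)\ge\max\{L,s\}$. We write $G_S$ for the columns of $G$ indexed by $S$. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\xi\|_p:=(\mathbb E|\xi|^p)^{1/p}$ for a random variable $\xi$. The digamma function is $\psi$.

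## 2. The Threshold at $s$ Samples

This section shows that $s$ samples make the sample problem reliable and that fewer samples do not.

### 2.1. Regret of the Sample Problem

Call a data-dependent set $\hat S$ *$\Delta$-optimal* if $\hat f(\hat S)\ge\hat z-\Delta$. Let $\mathcal S$ be the family of size-$s$ sets with $C_{S,S}\succ0$, and put $\zeta_S:=\hat f(S)-f(S)$ for $S\in\mathcal S$. In every model we consider, if $N\ge s$, then almost surely $\hat C_{S,S}$ is nonsingular exactly for $S\in\mathcal S$.

**Lemma 1.** *If $N\ge s$ and $\hat S$ is $\Delta$-optimal, then for every $t>0$,*
$$\mathbb E[z^*-f(\hat S)]\le\Delta+\frac Lt+\max_{S\in\mathcal S}\frac1t\log\mathbb Ee^{t\zeta_S}-\min_{S\in\mathcal S}\mathbb E\zeta_S.$$

*Proof.* Let $S^*$ solve (1). Since $\hat f(\hat S)\ge\hat f(S^*)-\Delta$, we have $z^*-f(\hat S)\le\Delta+\max_S\zeta_S-\zeta_{S^*}$. Jensen's inequality gives $\mathbb E\max_S\zeta_S\le t^{-1}\log\sum_S\mathbb Ee^{t\zeta_S}$. ∎

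Define
$$\beta_{s,N}:=\sum_{k=N-s+1}^N\Big(\psi(k/2)+\log\frac2N\Big),\qquad\sigma_{s,N}^2:=\sum_{k=N-s+1}^N\psi'(k/2).$$
The inequalities $1/x\le\psi'(x)\le1/x+1/x^2$ imply
$$\sigma_{s,N}^2\le6\log\frac{2N+1}{2N-2s+1},\qquad\text{and}\qquad\sigma_{s,N}^2\sim2\log\frac N{N-s}\quad\text{as }N-s\to\infty.\tag{4}$$

**Theorem 1.** *Let $N\ge s$, and let $C\succeq0$ have rank at least $s$.*

*(i) Every $\Delta$-optimal set satisfies $\mathbb E[z^*-f(\hat S)]\le\Delta+\sigma_{s,N}\sqrt{2L}$.*

*(ii) With probability at least $1-\alpha$, we have $z^*\le\hat z-\beta_{s,N}+\sigma_{s,N}\sqrt{2/\alpha}$ and*
$$f(S)\ge\hat f(S)-\beta_{s,N}-\sigma_{s,N}\sqrt{2L+2\log(2/\alpha)}\quad\text{for all }S\in\mathcal S.$$

*Proof.* For $S\in\mathcal S$, the matrix $Y_SC_{S,S}^{-1/2}$ is standard Gaussian. By Bartlett's decomposition, $\zeta_S$ has the law of a sum of independent terms $\log(\chi_k^2/N)$ with $N-s<k\le N$. Its mean is $\beta_{s,N}$ and its variance is $\sigma_{s,N}^2$. We have $\mathbb E(\chi^2_k)^t=2^t\Gamma(k/2+t)/\Gamma(k/2)$, and $\psi'$ is decreasing. Hence, for $t>0$,
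$$\log\mathbb Ee^{t(\zeta_S-\beta_{s,N})}=\sum_k\int_0^t(t-u)\,\psi'(k/2+u)\,du\le\frac{t^2\sigma_{s,N}^2}2.\tag{5}$$
Part (i) is Lemma 1 with $t=\sqrt{2L}/\sigma_{s,N}$. For Part (ii), apply Chebyshev's inequality to $\zeta_{S^*}$, and apply (5) and a union bound to the upper tails. ∎

Two remarks are in order.

(i) The calculation is of the kind used by Magen and Zouzias (2008). It reaches $N=s$ because the bias $\beta_{s,N}$, although of order $s$, is common to all sets, and because the heavy lower tail matters for only one set.

(ii) Approximation algorithms can be run directly on $\hat C$. The deterministic algorithm of Li and Xie (2024) returns an $(s+1)$-optimal set. With $N=s$ and $\log(en/s)=o(s/\log s)$, its expected error for the true problem is therefore at most $(1+o(1))s$.

### 2.2. Impossibility with Fewer Samples

**Theorem 2.** *Let $1\le N<s$. For every rule, every $M>0$, and every $\alpha>0$, there is a matrix $C\succ0$ with*
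$$\mathbb P[z^*-f(\hat S)\ge M]\ge1-s/n-\alpha.$$
*In particular, $\mathcal R(n,s,N)=\infty$.*

*Proof.* Let $G\in\mathbb R^{(s-1)\times n}$ be standard Gaussian and let $J$ be uniform on $[n]$. For $\delta\in(0,1)$, set $C:=G^\top G+\delta e_Je_J^\top+\delta^2I$. We may write
$$Y=ZG+\sqrt\delta\,ze_J^\top+\delta Z'$$
with independent standard Gaussian $Z,z,Z'$.

Given $(Z,J)$, the columns of $Y$ are independent Gaussian vectors whose covariances tend to $ZZ^\top$ as $\delta\to0$. This limit is nonsingular because $N\le s-1$. Thus $(J,Y)$ converges to $(J,ZG)$ in total variation, and $\mathbb P[J\in\hat S]\to s/n$.

If $J\notin S$, then $\det C_{S,S}\le\delta^2(\|G\|^2+1)^{s-1}$. If $J\in S$, then $\det C_{S,S}\ge\delta\det(G_{S\setminus\{J\}})^2$. On the event $J\notin\hat S$, the regret is therefore at least $\log(1/\delta)$ minus a finite random variable that does not depend on $\delta$. For small $\delta$, the claimed inequality holds on average over $C$, and hence for some $C$. ∎

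## 3. Minimax Optimality of the Sample Problem

This section proves lower bounds against all rules. Appending identically zero variables cannot decrease the minimax regret. In the lower bounds we may therefore assume $n=sb$, where $b:=\lfloor n/s\rfloor\ge2$, and index the variables by $[s]\times[b]$.

### 3.1. Hiding a Subset

Draw $J$ uniformly from $[b]^s$ and put $S_J:=\{(i,J_i):i\in[s]\}$. Generate $X\in\mathbb R^{N\times n}$ as follows. The submatrix $X_{S_J}$ has density $e^\ell$ with respect to the standard Gaussian law on $\mathbb R^{N\times s}$, and all other entries are independent standard Gaussians.

For $T\subseteq[s]$, let $e^{\ell_T}$ be the marginal density of the columns of $X_{S_J}$ indexed by $T$, with $\ell_\emptyset=0$. We evaluate $\ell$ and $\ell_T$ at $X_{S_J}$, so $\mathbb E\ell$ is a Kullback–Leibler divergence. We assume it is finite.

**Lemma 2.** *Let $\hat S$ be a size-$s$ set computed from $X$ and independent randomness, and let $q:=|\hat S\cap S_J|/s$. Then:*

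*(i) $\mathbb Eq\le0.6+\mathbb E\ell/(s\log b)$.*

*(ii) For every $\epsilon\in(0,1)$,*
$$(\mathbb Eq)^2\le\frac{s\log2+\mathbb E\max_T\{\ell_T-(1-\epsilon)|T|\log b\}}{\epsilon s\log b}.$$

*Proof.* See Appendix A.1. ∎

Part (i) is a form of Fano's inequality. Part (ii) is a version of the all-or-nothing phenomenon (Reeves et al. 2019, Niles-Weed and Zadik 2020) that allows dependent planted columns.

### 3.2. The Optimal Order

**Theorem 3.** *If $s\le n/2$ and $N\ge2s$, then, with universal constants,*
$$\mathcal R(n,s,N)=\Theta\bigg(s\log\Big(1+\sqrt{\log(en/s)/N}\Big)\bigg).$$
*The lower bound holds for every $N$.*

*Proof.* Let $u:=\log(en/s)/N$. Lemma 1, the equality in (5), and the bound $\psi'(x)\le3/x$ for $x\ge1/2$ give
$$\mathcal R\le sNu/t+3s\log(1+4t/N).$$
The choice $t=N\max\{u,\sqrt u\}$ proves the upper bound.

For the lower bound, let $C$ be diagonal, with entries $1+\theta$ on $S_J$ and $1$ elsewhere, and take $X=Y$. The regret equals $s(1-q)\log(1+\theta)$. Here $\ell_T=\sum_{i\in T}\ell_i$, where the $\ell_i$ are independent copies of $\frac\theta2\chi_N^2-\frac N2\log(1+\theta)$. Thus
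$$\mathbb E\ell_i\le N\theta^2/4,\qquad\operatorname{Var}\ell_i=N\theta^2/2.\tag{6}$$
For $\theta=\sqrt{0.4\log(b)/N}$, Lemma 2(i) gives $\mathbb Eq\le0.7$. Since $\log b=\Theta(\log(en/s))$, the claim follows. ∎

**Corollary 1.** *Let $s\le n/2$ and $0<\epsilon\le1$. The least $N$ with $\mathcal R(n,s,N)\le\epsilon s$ is $\Theta(s+\epsilon^{-2}\log(en/s))$. It equals $s$ whenever $\epsilon^2s\ge12\log(2s+1)\log(en/s)$.*

*Proof.* Combine Theorems 1–3 with (4). ∎

### 3.3. The Exact Minimax Regret

We now state the main result.

**Theorem 4.** *Suppose that $n/s\to\infty$, $\log(n/s)=o(N)$, and $\liminf N/s>1$. Then*
$$\mathcal R(n,s,N)=(2+o(1))\sqrt{\log\binom ns\,\log\frac N{N-s}},$$
*and an optimal solution of (2) attains this value asymptotically.*

When $N/s$ is bounded, diagonal instances cannot prove this. On those instances, ranking the sample variances has regret at most $(2+o(1))\sqrt{Ls/N}$, by the proof of Theorem 1. We instead take $C$ to be a random Gram matrix and reweight the law of its planted block by a function of the spectrum. That function is chosen to give the largest gain in determinant for the information that it reveals.

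We use two standard facts. First, for an $m\times s$ standard Gaussian matrix $G$ with $m\ge s$, the extreme singular values satisfy (Davidson and Szarek 2001)
$$\mathbb P[s_{\max}(G)>\sqrt m+\sqrt s+x]\le e^{-x^2/2},\qquad\mathbb P[s_{\min}(G)<\sqrt m-\sqrt s-x]\le e^{-x^2/2}.\tag{7}$$
Second, if $\phi$ is continuously differentiable and $G^\top G/a$ has eigenvalues $\lambda_1,\dots,\lambda_s$, then
$$\nabla_G\operatorname{tr}\phi(G^\top G/a)\ \text{ has singular values }\ 2\sqrt{\lambda_i/a}\,|\phi'(\lambda_i)|.\tag{8}$$

**Definition 1.** A twice continuously differentiable function $\Phi$ on $\mathbb R^{d\times s}$ is *$K$-regular* if, everywhere, $\|\nabla\Phi\|_F\le K$ and its Hessian has operator norm at most $K/s$.

In the next two lemmas, $Q$ is the standard Gaussian law of $G\in\mathbb R^{d\times s}$, and $X$ consists of the first $N$ rows of $G$. The first lemma shows that reweighting by a regular function acts almost linearly as long as $t=o(s)$.

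**Lemma 3.** *Let $\Phi$ and $F$ be $K$-regular, let $t>0$, and let $dP/dQ\propto e^{t\Phi}$. Let $e^\ell$ and $e^{\ell_T}$ be the densities of $X$ and $X_T$ under $P$ relative to $Q$. Then:*

*(i) There is a coupling of $G\sim P$ and $G^0\sim Q$ with $\mathbb E\|G-G^0\|_F^2\le K^2t^2$.*

*(ii) $|\mathbb E_PF-\mathbb E_QF-t\operatorname{Cov}_Q(\Phi,F)|\le2K^3t^2/s$.*

*(iii) $\mathbb E_P\ell\le\frac{t^2}2\operatorname{Var}_Q(\mathbb E_Q[\Phi\mid X])+5K^3t^3/s$.*

*(iv) If $\Phi$ is invariant under column permutations and $2Kt\le s$, then*
$$\mathbb E_P\max_T\Big\{\ell_T-\frac{|T|}s\mathbb E_P\ell\Big\}\le2Kt\sqrt s.$$

*Proof.* See Appendix A.2. ∎

The second lemma supplies the reweighting function.

**Lemma 4.** *Let $s\to\infty$ and $N/s\to\gamma\in(1,\infty)$, and put $\sigma^2:=2\log\frac\gamma{\gamma-1}$. Fix $\epsilon>0$ and an integer $D\ge\max\{9,2\gamma\}$, and let $d:=Ds$. There are constants $K,\eta>0$ such that, for all large $s$, there is a function $\Phi(G)=\operatorname{tr}\phi(G^\top G/s)$ with the following properties. Both $\Phi$ and*
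$$F(G):=\log\det(G^\top G/s+\eta I)$$
*are $K$-regular, and*
$$\operatorname{Var}_Q(\mathbb E_Q[\Phi\mid X])\le1,\qquad\operatorname{Cov}_Q(\Phi,F)\ge(1-\epsilon)\sigma.$$

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 1 and (4). For the lower bound, note that $b\to\infty$ and $L\sim s\log b$. By passing to subsequences, assume $N/s\to\gamma\in(1,\infty]$. Fix $\epsilon\in(0,1)$.

Suppose first that $\gamma=\infty$. Use the diagonal instance of Theorem 3 with $\theta:=2(1-\epsilon)\sqrt{\log(b)/N}=o(1)$. By (6),
$$\mathbb E\max_T\{\ell_T-(1-\epsilon)|T|\log b\}\le\sum_i\mathbb E|\ell_i-\mathbb E\ell_i|\le s\sqrt{2\log b}.$$
Lemma 2(ii) gives $\mathbb Eq\to0$, so the expected regret is $(1-o(1))s\theta$. Since $\log\frac N{N-s}\sim s/N$, letting $\epsilon\to0$ settles this case.

Now let $\gamma<\infty$. Then $s\to\infty$ and $\log b=o(s)$. The argument has four steps.

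**Step 1. Constructing the instance.** Fix $D$ and take $\Phi,F,K,\eta$ from Lemma 4. Set
$$t:=(1-\epsilon)\sqrt{2s\log b}=o(s),$$
and define $P$ as in Lemma 3. Draw $G\in\mathbb R^{d\times n}$ with $G_{S_J}\sim P$ and all other entries independent standard Gaussians. Put
$$C:=G^\top G/s+\eta I,$$
so that $f(S)=F(G_S)$ for every $S$.

The data can be written as $Y=ZG/\sqrt s+\sqrt\eta\,Z'$, with independent standard Gaussian $Z\in\mathbb R^{N\times d}$ and $Z'\in\mathbb R^{N\times n}$. Write $Z=(ZZ^\top)^{1/2}[I_N\ 0]\,O$, where $O$ is Haar orthogonal and independent of $ZZ^\top$. Given $J$, the matrix $OG$ has the same law as $G$, and it has the same Gram matrix. The joint law of $(J,C,Y)$ is therefore unchanged if we take
$$Y=(ZZ^\top/s)^{1/2}X+\sqrt\eta\,Z',$$
where $X$ consists of the first $N$ rows of $G$. Every rule is now a randomized function of $X$, so Lemma 2 applies.

**Step 2. The planted set cannot be found.** By Lemma 3(iii), for large $s$,
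$$\mathbb E\ell\le(1+o(1))t^2/2\le(1-\epsilon)s\log b.$$
Lemmas 3(iv) and 2(ii) then give
$$(\mathbb Eq)^2\le\frac{s\log2+2Kt\sqrt s}{\epsilon s\log b}\longrightarrow0.\tag{9}$$

**Step 3. The planted set is good.** By Lemmas 3(ii) and 4,
$$\mathbb Ez^*\ge\mathbb E_PF\ge\mathbb E_QF+(1-\epsilon)\sigma t-o(t).\tag{10}$$

**Step 4. Sets with small overlap gain little.** Let $h(\lambda):=\log(\lambda+\eta)$ for $\lambda\ge D/4$, and extend $h$ to $[0,D/4]$ by its tangent line. On $d\times s$ matrices, define $\bar F(G):=\operatorname{tr}h(G^\top G/s)$.

Concavity gives $\bar F\ge F$. The difference is $O(s)$, and by (7) it vanishes outside an event of exponentially small $Q$-probability. Hence $\mathbb E_Q\bar F=\mathbb E_QF+o(1)$. By (8), $\|\nabla\bar F\|\le4/\sqrt{Ds}$. As a function of any $r$ of its columns, $\bar F$ is therefore $4\sqrt{r/(Ds)}$-Lipschitz.

Use Lemma 3(i) to couple $G$ with a standard Gaussian $G^0\in\mathbb R^{d\times n}$ that agrees with $G$ outside $S_J$. The matrices $G_{\hat S}$ and $G^0_{\hat S}$ differ in at most $qs$ columns, so
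$$f(\hat S)\le\max_S\bar F(G_S^0)+4\sqrt{q/D}\,\|G-G^0\|_F.$$
Apply Gaussian concentration to the maximum, and apply Cauchy–Schwarz and (9) to the last term. This yields
$$\mathbb Ef(\hat S)\le\mathbb E_QF+4\sqrt{2L/D}+o(t).\tag{11}$$

These estimates are uniform over rules. Subtracting (11) from (10) gives
$$\liminf\frac{\mathcal R(n,s,N)}{\sqrt{2L}}\ge(1-\epsilon)^2\sigma-\frac4{\sqrt D}.$$
Let $D\to\infty$ and $\epsilon\to0$. ∎

We add two remarks on Theorem 4.

(i) Compared with independent variables, unknown correlations multiply the minimax regret by $\sqrt{\gamma\log(\gamma/(\gamma-1))}$, where $\gamma=\lim N/s$. This factor diverges as $\gamma\downarrow1$.

(ii) The theorem does not cover $N=(1+o(1))s$. Since $\mathcal R$ is nonincreasing in $N$, it does imply $\mathcal R(n,s,s)/\sqrt L\to\infty$ when $n/s\to\infty$ and $\log(n/s)=o(s)$. Theorem 1 bounds this ratio by $O(\sqrt{\log s})$. We do not determine its exact growth.

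## 4. MESP with General Distributions

This section keeps the sample problem (2) and drops the Gaussian assumption. The following lemma reduces every sample size to the case $N=s$.

**Lemma 5.** *Let $y_1,\dots,y_N\in\mathbb R^s$ be i.i.d., with $N\ge s$, and fix $w_1,\dots,w_N>0$. Put*
$$\zeta:=\log\det\sum_aw_ay_ay_a^\top,\qquad\zeta^\circ:=\log\big(\det[y_1,\dots,y_s]^2\big),\qquad c:=\log\sum_{|T|=s}\prod_{a\in T}w_a.$$
*If $\zeta^\circ$ is integrable, then $\mathbb E\zeta\ge c+\mathbb E\zeta^\circ$, and $\|e^\zeta\|_t\le e^c\|e^{\zeta^\circ}\|_t$ for $t\ge1$.*

*Proof.* By the Cauchy–Binet formula, $e^{\zeta-c}$ is a convex combination of variables distributed as $e^{\zeta^\circ}$. Use the concavity of the logarithm and Minkowski's inequality. ∎

### 4.1. Heavy Tails and Temporal Correlation

Write $C=V^\top V$ with $V\in\mathbb R^{d\times n}$. An elliptical vector with scatter matrix $C$ has the form $\rho V^\top u$, where $u$ is uniform on the unit sphere and $\rho>0$ is independent of $u$. We assume no moments of $\rho$.

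**Theorem 5.** *Let $N\ge s$, and suppose that one of the following holds.*

*(a) The rows of $Y$ are i.i.d. elliptical with scatter matrix $C$.*

*(b) $Y=\Sigma^{1/2}Y^0$, where $Y^0$ has i.i.d. $\mathcal N(0,C)$ rows and $\Sigma\succ0$ is an unknown temporal covariance.*

*Then every $\Delta$-optimal set satisfies*
$$\mathbb E[z^*-f(\hat S)]\le\Delta+\sigma_{s,s}\sqrt{2L}+\sigma_{s,s}^2/2.$$

*Proof.* In case (a), condition on the radii. In case (b), diagonalize $\Sigma$ and use the rotation invariance of $Y^0$. In both cases $\zeta_S$ has the form in Lemma 5, and neither the weights nor the law of $y_a$ depends on $S$.

In case (b), the $y_a$ are standard Gaussian, so (5) gives
$$\log\mathbb Ee^{t(\zeta^\circ-\mathbb E\zeta^\circ)}\le t^2\sigma_{s,s}^2/2.$$
In case (a), adding $s$ independent $\log\chi_d^2$ variables to $\zeta^\circ$ produces its Gaussian version. The same inequality follows by Jensen's inequality.

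Lemmas 1 and 5 now bound the regret by $\Delta+L/t+t\sigma_{s,s}^2/2$ for $t\ge1$. Take $t=\max\{1,\sqrt{2L}/\sigma_{s,s}\}$. ∎

### 4.2. Log-Concave Distributions

For log-concave data, the law of $\zeta_S$ varies with $S$. The mean of $e^{\zeta_S}$ does not, and this is enough.

**Theorem 6.** *Let the rows of $Y$ be i.i.d. log-concave, with mean zero and covariance $C$ of rank at least $s$. With universal constants, every $\Delta$-optimal set satisfies*
$$\mathbb E[z^*-f(\hat S)]\le\Delta+\begin{cases}O\big(\bar L^{2/3}\log^{1/3}(2s)\big),&N\ge s,\\[2pt]O\big(\bar L\sqrt{\log(2s)/N}\big),&N\ge6s.\end{cases}$$

*Proof.* See Appendix A.4. ∎

The first bound is $o(s)$ when $\log(en/s)=o(\sqrt{s/\log s})$, so $s$ samples still suffice. When $N\ge\log(en/s)$, the second bound is within a factor $O(\sqrt{\log(2s)\log(en/s)})$ of the Gaussian lower bound in Theorem 3.

The guarantee transfers to the Shannon entropy $\mathsf h$ through the link between entropy and slicing described by Bobkov and Madiman (2011).

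**Corollary 2.** *Let $\xi\in\mathbb R^n$ be log-concave, with mean zero and nonsingular covariance. Given $N\ge6s+\log(2s)\log^2(en/s)$ samples, a polynomial-time algorithm finds $\hat S$ with*
$$\mathbb E\,\mathsf h(\xi_{\hat S})\ge\max_{|S|=s}\mathsf h(\xi_S)-O(s).$$

*Proof.* By Klartag and Lehec (2025), an isotropic log-concave density on $\mathbb R^s$ is bounded by $e^{O(s)}$. Its entropy therefore lies between $-O(s)$ and $\frac s2\log(2\pi e)$. Hence $|\mathsf h(\xi_S)-f(S)/2|=O(s)$ for all $S$. Run the deterministic algorithm of Li and Xie (2024) on $\hat C$, and apply Theorem 6 with $\Delta=s+1$. ∎

## 5. Extension to the A-Optimal MESP (A-MESP)

The A-MESP of Li and Xie (2024) is
$$z_A^*:=\min\{\operatorname{tr}(C_{S,S}^{-1}):|S|=s\},$$
with value $\infty$ for singular submatrices. A single eigenvalue can dominate this objective, so errors do not average over the $s$ selected variables. As a result, the problem contains sparse principal component analysis and has the same rate (cf. Vu and Lei 2012).

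**Theorem 7.** *Let the data be Gaussian, with $s\le n/2$ and $0<\epsilon\le0.1$. The least $N$ for which some rule satisfies $\mathbb E\operatorname{tr}(C_{\hat S,\hat S}^{-1})\le(1+\epsilon)z_A^*$ for all $C$ of rank at least $s$ is $\Theta(\epsilon^{-2}s\log(en/s))$.*

*Proof.* See Appendix A.5. ∎

Thus the two terms that are added in Corollary 1 are multiplied for A-MESP.

## 6. Conclusion

MESP can be learned from $s$ samples, whatever the conditioning of the covariance matrix, and it cannot be learned from fewer. In the regime of Theorem 4, optimizing the raw sample covariance is minimax optimal, including the constant. The same procedure works for elliptical and log-concave data. Two questions remain open: the exact order of the regret when $N=(1+o(1))s$, and the optimal constant when $n/s$ is bounded.

## References

Bakry D, Gentil I, Ledoux M (2014) *Analysis and Geometry of Markov Diffusion Operators* (Springer).

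Bansal N, Xu Y (2026) Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.

Bobkov S, Ledoux M (1997) Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107:383–400.

Bobkov S, Madiman M (2011) The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inform. Theory* 57(8):4940–4954.

Cai TT, Liang T, Zhou HH (2015) Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137:161–172.

Chatterjee S (2009) Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143:1–40.

Çivril A, Magdon-Ismail M (2013) Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica* 65(1):159–176.

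Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Eaton ML (1967) The generalized variance: Testing and ranking problem. *Ann. Math. Statist.* 38(3):941–943.

Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, paper 4.

Klartag B, Lehec J (2025) Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

Ko CW, Lee J, Queyranne M (1995) An exact algorithm for maximum entropy sampling. *Oper. Res.* 43(4):684–691.

Li Y (2024) The augmented factorization bound for maximum-entropy sampling. arXiv:2410.10078.

Li Y, Xie W (2024) Best principal submatrix selection for the maximum entropy sampling problem: Scalable algorithms and performance guarantees. *Oper. Res.* 72(2):493–513. arXiv:2001.08537.

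Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30(3):307–358.

Magen A, Zouzias A (2008) Near optimal dimensionality reductions that preserve volumes. *APPROX-RANDOM*, 523–534.

Mourtada J (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50(4):2157–2178.

Muirhead RJ (1982) *Aspects of Multivariate Statistical Theory* (Wiley).

Nikolov A (2015) Randomized rounding for the largest simplex problem. *STOC*, 861–870.

Niles-Weed J, Zadik I (2020) The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.

Pisier G (1986) Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206:167–241.

Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Shen L, Kılınç-Karzan F (2026) From majorization to scaling: Advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

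Shewry MC, Wynn HP (1987) Maximum entropy sampling. *J. Appl. Statist.* 14(2):165–170.

Sun Y, Vondrák J (2026) Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.

Talagrand M (1996) Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6:587–600.

Vu VQ, Lei J (2012) Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

**Part (i).** Let $\mathbb P_0$ be the law under which $X$ is standard Gaussian and independent of $J$. The divergence of the true joint law from $\mathbb P_0$ is $\mathbb E\ell$. The Donsker–Varadhan inequality gives
$$s\log b\cdot\mathbb Eq\le\mathbb E\ell+\log\mathbb E_0b^{sq}.$$
If $\hat S$ has $m_i$ elements in $\{i\}\times[b]$, then the AM–GM inequality gives
$$\mathbb E_0[b^{sq}\mid\hat S]=\prod_i\big(1+m_i(1-1/b)\big)\le(2-1/b)^s.$$
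Finally, $\log(2-1/b)\le0.6\log b$ for every integer $b\ge2$.

**Part (ii).** Draw $J'$ from the posterior law of $J$ given $X$, conditionally independently of $J$. Let $T(j,j'):=\{i:j_i=j_i'\}$ and $\pi_x:=\mathbb P[x\in S_J\mid X]$. By Cauchy–Schwarz,
$$(\mathbb Eq)^2=\Big(\frac1s\mathbb E\sum_{x\in\hat S}\pi_x\Big)^2\le\frac1s\mathbb E\sum_x\pi_x^2=\frac1s\mathbb E|T(J,J')|.\tag{12}$$
Define
$$U_0:=b^{-s}\sum_{j\in[b]^s}e^{\ell(X_{S_j})},\qquad U:=b^{-s}\sum_{j\in[b]^s}b^{\epsilon|T(J,j)|}e^{\ell(X_{S_j})}.$$
Then $\mathbb E[b^{\epsilon|T(J,J')|}\mid J,X]=U/U_0$. Also, $U_0$ is the density of $X$ relative to the standard Gaussian law, so $\mathbb E\log U_0\ge0$. Two applications of Jensen's inequality give
$$\epsilon\log b\cdot\mathbb E|T(J,J')|\le\mathbb E\log U\le\mathbb E\log\mathbb E[U\mid J,X_{S_J}].$$

At most $b^{s-|T|}$ indices $j$ have $T(J,j)=T$. For each of them, the columns of $X_{S_j}$ outside $T$ are independent standard Gaussians, so the conditional mean of $e^{\ell(X_{S_j})}$ is $e^{\ell_T}$. Therefore
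$$\mathbb E[U\mid J,X_{S_J}]\le2^s\exp\max_T\{\ell_T-(1-\epsilon)|T|\log b\}.$$
Substituting into (12) completes the proof. ∎

### A.2. Proof of Lemma 3

We use the Poincaré, logarithmic Sobolev, and concentration inequalities for Gaussian and uniformly log-concave measures (Bakry et al. 2014). The use of the covariance identity in Part (ii) follows Chatterjee (2009).

**Part (i).** The transportation inequality of Talagrand (1996) and the logarithmic Sobolev inequality give
$$W_2^2(P,Q)\le2\,\mathrm{KL}(P\|Q)\le t^2\,\mathbb E_P\|\nabla\Phi\|_F^2\le K^2t^2.$$

**Part (ii).** With $G'\sim Q$, let
$$u(G):=\int_0^1\mathbb E_{G'}\nabla F\big(\rho G+\sqrt{1-\rho^2}\,G'\big)\,d\rho.$$
The Gaussian covariance identity states that $\operatorname{Cov}_Q(g,F)=\mathbb E_Q\langle\nabla g,u\rangle$. Put $\tau:=\langle\nabla\Phi,u\rangle$. Taking $g=dP/dQ$ and $g=\Phi$ gives
$$\mathbb E_PF-\mathbb E_QF=t\,\mathbb E_P\tau,\qquad\operatorname{Cov}_Q(\Phi,F)=\mathbb E_Q\tau.$$
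Both $\nabla\Phi$ and $u$ are bounded by $K$ and are $(K/s)$-Lipschitz. Hence $\tau$ is $(2K^2/s)$-Lipschitz, and Part (i) gives $|\mathbb E_P\tau-\mathbb E_Q\tau|\le2K^3t/s$.

**Part (iii).** Apply Part (ii) with $F=\Phi$ and integrate in $t$:
$$\Big|\log\mathbb E_Qe^{t\Phi}-t\,\mathbb E_Q\Phi-\frac{t^2}2\operatorname{Var}_Q\Phi\Big|\le K^3t^3/s.$$
The argument does not depend on the dimension, so the same estimate holds conditionally on $X$. Write $\Psi:=\mathbb E_Q[\Phi\mid X]$ and $v:=\operatorname{Var}_Q(\Phi\mid X)$. Since $e^\ell=\mathbb E_Q[e^{t\Phi}\mid X]/\mathbb E_Qe^{t\Phi}$,
$$\ell\le t(\Psi-\mathbb E_Q\Psi)+\frac{t^2}2(v-\operatorname{Var}_Q\Phi)+2K^3t^3/s.\tag{13}$$

The function $\Psi$ is $K$-regular and $\operatorname{Cov}_Q(\Phi,\Psi)=\operatorname{Var}_Q\Psi$. Part (ii) thus gives
$$\mathbb E_P\Psi-\mathbb E_Q\Psi\le t\operatorname{Var}_Q\Psi+2K^3t^2/s.$$
For a unit direction $E$ in the coordinates of $X$, we have $\partial_Ev=2\operatorname{Cov}_Q(\Phi,\partial_E\Phi\mid X)$. By Cauchy–Schwarz and the Poincaré inequality, $|\partial_Ev|\le2K^2/s$. Part (i) gives
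$$\mathbb E_Pv\le\mathbb E_Qv+2K^3t/s=\operatorname{Var}_Q\Phi-\operatorname{Var}_Q\Psi+2K^3t/s.$$
Taking the $P$-expectation of (13) proves the claim.

**Part (iv).** By exchangeability, $\mathbb E_P\ell_T$ depends only on $k=|T|$. Call it $a_k$. By the chain rule, $a_k-a_{k-1}$ is the conditional divergence of one column given $k-1$ others. Conditioning on more columns cannot decrease it. Hence $a_k$ is convex in $k$ with $a_0=0$, so $a_k\le ka_s/s$. This is Han's inequality.

Up to a constant, $\ell_T$ is the logarithm of an average of $e^{t\Phi}$ over the remaining coordinates, so it is $Kt$-Lipschitz. The negative log-density of $P$ has Hessian at least $(1-Kt/s)I\succeq I/2$. Thus $\ell_T-\mathbb E_P\ell_T$ is sub-Gaussian with variance proxy $2K^2t^2$. The expected maximum of $2^s$ such variables is at most $2Kt\sqrt{s\log2}$. ∎

### A.3. Proof of Lemma 4

All expectations are under $Q$. Let
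$$A:=X^\top X/s,\qquad W:=G^\top G/s,\qquad\Theta:=\log\det A.$$
By Theorem 1's computation and (4), $\operatorname{Var}\Theta\to\sigma^2$. We construct a function of $W$ whose conditional mean given $X$ is close to $\Theta$, up to a constant. Fix a small $\delta>0$.

**Step 1. Approximating $\Theta$ by a polynomial.** By (7), there is a fixed compact interval $\mathcal I\subset(0,\infty)$ that contains the spectrum of $A$ except with probability $e^{-\Omega(s)}$. Choose a polynomial $p$ with $4\lambda(p'(\lambda)-1/\lambda)^2\le\delta^2$ on $\mathcal I$. The Poincaré inequality and (8) give
$$\operatorname{Var}(\operatorname{tr}p(A)-\Theta)\le\frac4s\,\mathbb E\sum_i\lambda_i\big(p'(\lambda_i)-1/\lambda_i\big)^2\le\delta^2+o(1).$$
To justify this, note that $\|A\|$ has bounded moments. Also, each diagonal entry of $A^{-1}$ has law $s/\chi^2_{N-s+1}$, so $\|\operatorname{tr}A^{-1}\|_2=O(s)$. These bounds make the exceptional event negligible. They also justify the Poincaré inequality for $\Theta$, by approximation with $\log\det(A+aI)$ as $a\downarrow0$.

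**Step 2. Inverting the conditional expectation.** Write $W=A+B$, where $B:=X'^\top X'/s$ and $X'$ holds the last $d-N$ rows of $G$. Let $m_j:=s^{-1}\operatorname{tr}A^j$. We claim that, for each fixed $k$,
$$\mathbb E[\operatorname{tr}W^k\mid X]=\operatorname{tr}A^k+s\,H_k(m_1,\dots,m_{k-1}),\tag{14}$$
where $H_k$ is a polynomial whose degree and coefficients are bounded as $s\to\infty$.

Since the law of $B$ is rotation invariant, we may take $A$ diagonal. Consider a word in the expansion of $(A+B)^k$ that has $j\ge1$ factors $B$. Its trace is $s^{-j}$ times a sum over closed walks of length $2j$ that alternate between row and column indices of $X'$.

In Wick's formula, each pairing identifies the $2j$ edges in pairs. The resulting graph is connected and has $j$ edges, so it has at most $j+1$ vertices. Summing over a row vertex gives $d-N\le Ds$. Summing over a column vertex gives $sm_a$ for some $0\le a\le k-j$. Each pairing therefore contributes $O(s)$ times a monomial in $m_1,\dots,m_{k-1}$. This proves (14).

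For each fixed $a\ge1$, the Gaussian inequality $\|g-\mathbb Eg\|_a\le c_a\big\|\|\nabla g\|_F\big\|_a$ (Pisier 1986) and (8) give $\|m_j-\mathbb Em_j\|_a=O(1/s)$. Expanding $H_k$ around the means yields
$$\mathbb E[\operatorname{tr}W^k\mid X]=\text{const}+\operatorname{tr}A^k+\sum_{1\le j<k}c_{kj}\operatorname{tr}A^j+R_k,$$
with bounded $c_{kj}$ and $\|R_k\|_2=O(1/s)$.

This system is triangular with unit diagonal, so its inverse is bounded. Hence there is a polynomial $r$, of the same degree as $p$ and with coefficients bounded in $s$, such that
$$\operatorname{Var}\big(\mathbb E[\operatorname{tr}r(W)\mid X]-\operatorname{tr}p(A)\big)=o(1).$$

**Step 3. Making the function regular.** Fix a smooth compactly supported function $\chi$ equal to one on $[0,(\sqrt D+2)^2]$. Put $\Phi_1:=\operatorname{tr}(\chi r)(W)$ and $\Psi_1:=\mathbb E[\Phi_1\mid X]$. By (7), $\|\Phi_1-\operatorname{tr}r(W)\|_2=o(1)$. Steps 1 and 2 give
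$$\operatorname{Var}(\Psi_1-\Theta)\le\delta^2+o(1).\tag{15}$$

To check regularity, let $\phi$ be smooth and put $g(x):=\phi(x^2)$. By (8), the gradient of $\operatorname{tr}\phi(W)$ has Frobenius norm at most $\sup|g'|$. Moreover,
$$\operatorname{tr}\phi(W)=\tfrac12\operatorname{tr}g(\tilde G/\sqrt s)+\text{const},\qquad\tilde G:=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}.$$
The trace of a convex function of a symmetric matrix is convex. Applying this to $\frac12x^2\sup|g''|\pm g(x)$ bounds the Hessian norm by $\sup|g''|/s$.

It follows that $\Phi_1$ is $K_1$-regular for a constant $K_1$. For each fixed $\eta>0$, taking $g(x)=\log(x^2+\eta)$ shows that $F$ is also regular.

**Step 4. Computing the covariance.** Let $F_0:=\log\det W$. In the polar decomposition $G=U(G^\top G)^{1/2}$, the factor $U$ is independent of $W$. The difference $\Theta-F_0$ depends only on $U$. Hence, by (15),
$$\operatorname{Cov}(\Phi_1,F_0)=\operatorname{Cov}(\Phi_1,\Theta)=\operatorname{Cov}(\Psi_1,\Theta)\ge\sigma^2-\delta\sigma-o(1).$$

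Since $D\ge9$, we have $W\succeq I$ except with exponentially small probability. The argument of Step 1 then gives $\operatorname{Var}(F-F_0)\le4\eta^2+o(1)$. Also, $\operatorname{Var}\Phi_1\le K_1^2$. Choose $\eta$ with $2K_1\eta\le\delta\sigma$. For large $s$,
$$\operatorname{Cov}(\Phi_1,F)\ge\sigma^2-3\delta\sigma,\qquad\operatorname{Var}\Psi_1\le(\sigma+2\delta)^2.$$
The function $\Phi:=\Phi_1/(\sigma+2\delta)$ has the required properties once $\delta$ is small enough. ∎

### A.4. Proof of Theorem 6

For $S\in\mathcal S$, the rows $y_1,\dots,y_N$ of $Y_SC_{S,S}^{-1/2}$ are i.i.d. isotropic log-concave vectors in $\mathbb R^s$. We use four known facts about such vectors.

- **(F1)** Every unit linear functional has density at most one (Lovász and Vempala 2007).
- **(F2)** The Poincaré inequality $\operatorname{Var}g\le c_P\,\mathbb E|\nabla g|^2$ holds with $c_P$ equal to a universal multiple of $\log(2s)$ (Klartag 2023). We take $c_P\ge1$.
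- **(F3)** If $g(y_1,\dots,y_N)$ satisfies $\sum_a|\nabla_ag|^2\le\alpha_1^2$ and $\max_a|\nabla_ag|\le\alpha_2$, then $\log\mathbb Ee^{t(g-\mathbb Eg)}=O(c_Pt^2\alpha_1^2)$ for $0\le t\le1/(\alpha_2\sqrt{c_P})$. This is the tensorized modified logarithmic Sobolev inequality of Bobkov and Ledoux (1997), integrated by Herbst's argument.
- **(F4)** There is a universal $c_0\in(0,1)$ such that, for $N\ge6s$ and $0<u<1$, we have $\mathbb P[\lambda_{\min}(N^{-1}\sum_ay_ay_a^\top)\le u]\le(u/c_0)^{N/6}$. This is Theorem 4 of Mourtada (2022), whose small-ball assumption follows from (F1).

**Step 1. One projection.** Let $\Pi$ be an orthogonal projection of rank $k$, and let $\varrho:=|\Pi y_1|^2/k$. Put $M_p:=\|\varrho\|_p$, so that $M_1=1$. For $p\ge2$, applying (F2) to $\varrho^{p/2}$ gives
$$M_p^p-M_{p/2}^p\le\frac{c_Pp^2}kM_p^{p-1}.$$
Thus either $M_p\le2c_Pp^2/k$ or $M_p\le M_{p/2}e^{2c_Pp/k}$. By induction, for every power of two $t$,
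$$\log\|\varrho\|_t\le\log^+(2c_Pt^2/k)+4c_Pt/k.\tag{16}$$

Next, (F2) gives $\operatorname{Var}\varrho\le4c_P/k$. We also have $\|\log\varrho\|_2=O(1)$. For the positive part this follows from $\mathbb E\varrho=1$. For the negative part, $\varrho$ is an average of squares of unit linear functionals, so concavity of the logarithm and (F1) apply. Since $x-1-\log x\le(x-1)\log x$, Cauchy–Schwarz yields
$$-\mathbb E\log\varrho=O(\sqrt{c_P/k}).\tag{17}$$

**Step 2. The case $N\ge s$.** The quantity $\det[y_1,\dots,y_s]^2$ is the product of the squared distances of each $y_a$ from the span of its predecessors. Apply (16) and (17) conditionally with $k=s,\dots,1$, and use $\sum_k\log^+(x/k)\le x$. In the notation of Lemma 5,
$$\log\|e^{\zeta^\circ}\|_t\le\log s!+2c_Pt^2+4c_Pt(1+\log s),\qquad\mathbb E\zeta^\circ\ge\log s!-O(\sqrt{c_Ps}).$$
Lemmas 1 and 5 bound the regret by
$$\Delta+L/t+O\big(c_Pt^2+c_Pt\log(2s)+\sqrt{c_Ps}\big).$$
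Choose a power of two $t\ge1$ of order $(\bar L/c_P)^{1/3}$. Since $\bar L\ge s$, this gives $\Delta+O(c_P^{1/3}\bar L^{2/3})$.

**Step 3. The case $N\ge6s$.** Set $t_0:=\sqrt{c_0N/(4c_P)}$. If $t_0<1$, then $s$ and $N$ are bounded by universal constants, and Step 2 suffices. Assume $t_0\ge1$.

Let $h$ equal the logarithm on $[c_0,\infty)$ and its tangent line on $[0,c_0]$. Put
$$\bar\zeta_S:=\operatorname{tr}h\Big(N^{-1}\sum_ay_ay_a^\top\Big)\ge\zeta_S.$$
By (F4),
$$\mathbb E(\bar\zeta_S-\zeta_S)\le s\,\mathbb E\log^+(c_0/\lambda_{\min})\le6s/N.$$
By (8), the gradient of $\bar\zeta_S$ has operator norm at most $2/\sqrt{c_0N}$ and rank at most $s$. Therefore (F3) gives
$$\frac1t\log\mathbb Ee^{t\zeta_S}\le\mathbb E\zeta_S+O(c_Pts/N)\qquad\text{for }1\le t\le t_0.\tag{18}$$

The distance formula of Step 2 gives $\mathbb Ee^{\zeta^\circ}=s!$. By Cauchy–Binet,
$$\log\mathbb Ee^{\zeta_S}=\beta_0:=\log\frac{N!}{(N-s)!\,N^s}\qquad\text{for every }S\in\mathcal S.$$
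Jensen's inequality and (18) at $t=1$ now show that $\beta_0-O(c_Ps/N)\le\mathbb E\zeta_S\le\beta_0$. Lemma 1 and (18) at $t=t_0$ bound the regret by
$$\Delta+L/t_0+O(c_Pt_0s/N)=\Delta+O\big(\bar L\sqrt{c_P/N}\big).\qquad∎$$

### A.5. Proof of Theorem 7

**Upper bound.** Let $\hat S$ minimize $\operatorname{tr}(\hat C_{S,S}^{-1})$, and let $S^*$ solve A-MESP. Put $\Lambda:=\max_{S\in\mathcal S}\|Y_SC_{S,S}^{-1/2}\|^2/N$. Then $\hat C_{S,S}\preceq\Lambda C_{S,S}$ for all $S\in\mathcal S$, so
$$\operatorname{tr}(C_{\hat S,\hat S}^{-1})\le\Lambda\operatorname{tr}(\hat C_{S^*,S^*}^{-1}).$$
For $N\ge8\bar L$, inequality (7) and a union bound give $\|\Lambda\|_2\le1+O(\sqrt{\bar L/N})$.

Each diagonal entry of $\hat C_{S^*,S^*}^{-1}$ is the corresponding entry of $C_{S^*,S^*}^{-1}$ times a variable with law $N/\chi^2_{N-s+1}$. Hence
$$\|\operatorname{tr}(\hat C_{S^*,S^*}^{-1})\|_2\le\frac{N}{N-s-3}\,z_A^*.$$
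By Cauchy–Schwarz, $N=O(\bar L/\epsilon^2)$ samples suffice.

**Lower bound.** Use the setting of Section 3.1. Let $w:=\mathbf 1_{S_J}/\sqrt s$, and let $H\succeq0$ have entries $H_{(i,j),(i',j')}:=\mathbf 1[i=i']-1/s$. For $M>0$, set
$$C:=I+\theta ww^\top+MH,\qquad\theta:=\sqrt{0.4\,s\log(b)/N}.$$
The data are a sample $X$ with covariance $I+\theta ww^\top$, plus noise independent of $(J,X)$. Here $\mathbb E\ell\le N\theta^2/4$, so Lemma 2(i) gives $\mathbb Eq\le0.7$.

Every size-$s$ set $\hat S$ supports a unit vector $u$ with $Hu=0$ and $(w^\top u)^2\le q$. If $\hat S$ meets each group $\{i\}\times[b]$ once, take $u=\mathbf 1_{\hat S}/\sqrt s$. Otherwise take $u=(e_x-e_y)/\sqrt2$ for two of its elements in the same group. Consequently,
$$\mathbb E\operatorname{tr}(C_{\hat S,\hat S}^{-1})\ge\mathbb E\frac1{1+\theta q}\ge\frac1{1+0.7\theta}.$$
On the other hand, the set $S_J$ shows that
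$$z_A^*\le\frac1{1+\theta}+\frac{s-1}{1+M}.$$
Letting $M\to\infty$, a ratio of $1+\epsilon$ requires $1+\theta\le(1+\epsilon)(1+0.7\theta)$. For $\epsilon\le0.1$, this forces $\theta\le5\epsilon$, and hence $N=\Omega(\epsilon^{-2}s\log b)$. ∎
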